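# Sharp Information Threshold for Bounded Rodrigues Error in Stochastic Attitude Filtering on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several stochastic attitude filters come with a mean-square bound on the Rodrigues error that is derived for exact vector measurements. This work determines how much measurement information such a bound requires. The attitude follows Stratonovich kinematics with a known input, a bounded initial density, and a constant nonsingular diagonal gyro noise covariance $Q^2$. Below $\frac12\mathrm{Tr}\,Q^2$ nats per unit time, no causal filter keeps even the mean Rodrigues error ultimately bounded. At $\eta\ge1$ times this rate, the least long-run mean-square error is exactly $3(\sqrt\eta-\sqrt{\eta-1})^2$. This holds for every input when the noise is isotropic, and in the worst case over inputs otherwise. The optimum is attained by an explicit filter and a white-noise sensor that receives the estimate instantaneously. If that feedback is absent or delayed, every white-noise sensor leaves an infinite mean error at almost every time, whatever its signal-to-noise ratio.

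## I. Introduction

An attitude filter integrates a rate gyro and uses other measurements to remove the resulting drift. When the gyro is noisy, new uncertainty is produced all the time, so the other sensors must keep supplying information. It is natural to ask how much of it a given stability guarantee requires.

Complementary filters on $\mathbb{SO}(3)$ were first analyzed in a deterministic setting [2]. Hashim, Brown and McIsaac [1], [3] added Brownian gyro noise and stated that the Rodrigues vector of the error is ultimately bounded in mean square. This is a demanding property, since the Rodrigues vector is infinite at a half-turn. The analysis in [1] takes the vector measurements to be exact, which amounts to an infinite information rate, while its simulation uses noisy ones.

Standard lower bounds do not show how far exactness can be relaxed. The intrinsic Cramér–Rao bound [4] is local. Data-rate theorems [5], [6] charge for the unstable modes of the plant, and attitude kinematics have none.

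The closest general results relate information rate to entropy production. Mayer-Wolf and Zakai [7] connected Shannon and Fisher information in nonlinear filtering. Leighton et al. [8] bounded the information rate of steady-state control by the entropy rate of the uncontrolled system and reduced the resulting trade-off to a ground-state problem. They attained their bound for additive, state-independent dynamics by time reversal, and solved an example on the circle with a bounded cost. Lemma 3 below is a version of this known principle.

Two features separate the attitude problem from that example: the cost is singular on a surface, and the gyro noise and the correction act on opposite sides of a non-commutative group. For the model of Section III, the following is proved.

1. There is a positive threshold, $\frac12\mathrm{Tr}\,Q^2$. Below it, the time-averaged error of every causal filter has a tail at least as heavy as a multiple of the Cauchy tail.
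2. At and above the threshold, the optimal long-run mean-square error has a closed form, for isotropic noise or for the worst input. It equals $3$ at the threshold itself.
3. White-noise sensors need instantaneous feedback. In particular, white noise in the vector measurements of [1] rules out a bound on the mean Rodrigues error for every estimator.

The optimal sensor transmits the current error, as in classical feedback coding of Gaussian processes [9, Ch. 16], through the tangent characteristic known from phase-locked loops [10]. It can be viewed as a filtering counterpart of the time-reversal protocol of [8].

Section II fixes notation, and Section III gives the model and three lemmas. Section IV proves the lower bound and attains it. Section V treats sensors without instantaneous feedback. Section VI gives numerical values, and Section VII concludes.

## II. Math Notation

Write $G=\mathbb{SO}(3)$ and let $m$ be its Haar probability measure. The matrix $[a]_\times$ is defined by $[a]_\times b=a\times b$, and $\Phi(x)\in\mathbb R^3$ by $[\Phi(x)]_\times=\frac12(x-x^\top)$. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy.

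The half-turns form the smooth compact surface $\mathcal U=\{x\in G:\mathrm{Tr}\,x=-1\}$. Off $\mathcal U$, the Rodrigues vector and a potential function are defined by

$$\rho(x)=\frac{2\Phi(x)}{1+\mathrm{Tr}\,x},\qquad V(x)=\log(1+\|\rho(x)\|^2)=\log\frac4{1+\mathrm{Tr}\,x}.$$

A rotation through $\theta\in[0,\pi)$ has $\|\rho\|=\tan(\theta/2)$, and $\rho(axa^\top)=a\rho(x)$ for $a\in G$. Every norm of $\rho$ is set to $\infty$ on $\mathcal U$, which makes it continuous from $G$ to $[0,\infty]$.

For the standard basis $e_1,e_2,e_3$, put

$$X_if(x)=\tfrac{d}{d\theta}f(xe^{\theta[e_i]_\times})\big|_{0},\qquad X_i'f(x)=\tfrac{d}{d\theta}f(e^{\theta[e_i]_\times}x)\big|_{0}.$$

The fields $X_i$ are divergence free and commute with left translations. The Rodrigues kinematics [11] read $X_i\rho=\frac12(\mathbf I_3+[\rho]_\times+\rho\rho^\top)e_i$, and $X_i'\rho$ is the same with $-[\rho]_\times$. Hence

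$$X_iV=X_i'V=\rho_i,\qquad X_i\rho_i=X_i'\rho_i=\tfrac12(1+\rho_i^2).\tag{1}$$

In Rodrigues coordinates, $m$ has density $\pi^{-2}(1+\|\rho\|^2)^{-2}$. The Cayley distribution [12] is the probability measure $\lambda_s=p_sm$ with $p_s\propto e^{-sV}$. A beta integral gives

$$\int\rho_i^2\,d\lambda_s=\frac1{2s-1},\qquad s>\tfrac12.\tag{2}$$

The Fisher information of a probability measure $\mu$ along the $i$th axis is

$$J_i(\mu)=\sup_{\varphi\in C^\infty(G)}\int(2X_i\varphi-\varphi^2)\,d\mu .$$

By this formula, $J_i$ is nonnegative, convex, weakly lower semicontinuous, and invariant under left translations of $\mu$.

## III. Problem Formulation

As in the stochastic model of [1], the gyro reading $\Omega_m$ is treated as an input. With gyro bias $b$ and $u=\Omega_m-b$, the attitude satisfies

$$dR=R\,[u_t\,dt+Q\circ d\beta]_\times .\tag{3}$$

The standing assumptions are as follows.

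- The process $\beta$ is a standard Brownian motion of a filtration $(\mathcal F_t)$.
- The input $u$ is deterministic, bounded and continuous.
- The matrix $Q$ is constant, diagonal and positive definite. Write $\sigma_i=Q_{ii}^2$ and $\bar\sigma=\mathrm{Tr}\,Q^2$.
- The attitude $R_0$ is $\mathcal F_0$-measurable, with density at most $K<\infty$ relative to $m$.

Except in Proposition 1, $u$ and $Q$ are known to the designer. This only strengthens the lower bounds.

**Remark 1.** Equation (3) is in Stratonovich form, one of the two readings studied in [3]. The analysis in [1] reads the Rodrigues equation in Itô form. Since $X_i^2\rho=\rho_iX_i\rho$, that reading amounts to adding the restoring angular velocity $-\frac12Q^2\rho$, which depends on the chart. Only (3) is considered here.

**Definition 1.** An *observation* is any adapted, right-continuous process $Y$ with left limits and values in some $\mathbb R^n$. Its *information rate* is $\mathcal I=\limsup_{T\to\infty}I_T/T$, where $I_T$ is the mutual information between $R_{[0,T]}$ and $Y_{[0,T]}$. A *filter* is a $G$-valued Borel function $\hat R_t$ of $(t,Y_{\cdot\wedge t})$.

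This includes sampled, quantized and event-triggered measurements.

**Definition 2.** A *white-noise sensor* is an observation

$$dY=h_t\,dt+d\nu,\qquad Y_0=0,$$

where $(\beta,\nu)$ is a standard $(\mathcal F_t)$-Brownian motion, and $h$ is progressively measurable with $\int_0^T\|h\|^2dt<\infty$ almost surely for all $T$. Its *power* is $\mathcal P=\limsup_{T\to\infty}\frac1T\mathbb E\int_0^T\|h\|^2dt$.

The law of a Brownian motion with adapted drift $h$ has relative entropy at most $\frac12\mathbb E\int_0^T\|h\|^2dt$ with respect to Wiener measure [13, Prop. 1]. Apply this to $(\beta,Y)$, conditionally on $R_0$. Since $I_T$ is at most the relative entropy with respect to any product law, one obtains the classical bound [14]

$$2\mathcal I\le\mathcal P.\tag{4}$$

The error is $\tilde R=\hat R^\top R$, and $\tilde\rho=\rho(\tilde R)$. The error $R\hat R^\top$ used in [1] is conjugate to $\tilde R$ and has the same Rodrigues norm. The long-run mean-square error is

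$$\mathcal D=\lim_{t_0\to\infty}\ \limsup_{T\to\infty}\frac1T\int_{t_0}^T\mathbb E\|\tilde\rho_t\|^2dt,$$

and $\mathcal D_Q$ is defined in the same way with $\|Q\tilde\rho_t\|^2$. Since $\mathcal D\le\limsup_t\mathbb E\|\tilde\rho_t\|^2$, a lower bound on $\mathcal D$ applies to every ultimate bound.

The first lemma is the geometric source of the threshold.

**Lemma 1.** Let $\mu$ be a probability measure on $G$ and fix $i$.

(a) If $J_i(\mu)\le\eta<1$, then for all $r>0$,

$$\mu\{\|\rho\|\ge r\}\ge(1-\sqrt\eta)^2\,\tfrac2\pi\arctan\tfrac1r .$$

(b) If $\int\|\rho\|^2d\mu<\infty$, then $J_i(\mu)\ge s+(s-s^2)\int\rho_i^2\,d\mu$ for all $s\in\mathbb R$.

**Proof.** See Appendix A.

**Lemma 2.** Let $g:[0,T]\times G\to\mathbb R^3$ be bounded, Borel, and smooth in $x$, with each $x$-derivative bounded uniformly in $t$. With integrands evaluated at $(t,R_t)$, put

$$Z_T(g)=\exp\Big(\int_0^Tg^\top Q\,d\beta+\int_0^T\sum_i\sigma_i\big(X_ig_i-\tfrac12g_i^2\big)dt\Big).$$

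If $R_0$ has law $m$, then $\mathbb E[Z_T(g)f(R_T)]=\int f\,dm$ for every Borel $f\ge0$.

**Proof.** See Appendix B.

**Lemma 3.** For every observation and filter, the averaged error law $\mu_T=\frac1T\int_0^T\mathrm{law}(\tilde R_t)\,dt$ satisfies

$$\sum_i\sigma_iJ_i(\mu_T)\le\frac{2(I_T+\log K)}{T}.$$

**Proof.** See Appendix C.

## IV. Information Threshold on SO(3)

For $\eta\ge1$ define the strictly decreasing function

$$\Delta(\eta)=(\sqrt\eta-\sqrt{\eta-1})^2 .$$

It is the smaller root $a$ of $(1+a)^2=4\eta a$. Maximizing over $s$ therefore shows that, for $a\ge0$,

$$s+(s-s^2)a\le\eta\ \text{ for all }s\in\mathbb R\quad\Longrightarrow\quad a\ge\Delta(\eta).\tag{5}$$

**Theorem 1.** Consider the dynamics (3) with any observation satisfying $2\mathcal I\le\eta\bar\sigma$, and any filter.

(i) If $\eta<1$, then $\mathcal D=\infty$ and $\limsup_t\mathbb E\|\tilde\rho_t\|=\infty$. Moreover, for all $r>0$,

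$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb P\{\|\tilde\rho_t\|\ge r\}\,dt\ge(1-\sqrt\eta)^2\,\tfrac2\pi\arctan\tfrac1r .$$

(ii) If $\eta\ge1$, then $\mathcal D_Q\ge\bar\sigma\Delta(\eta)$. In particular, $\mathcal D\ge3\Delta(\eta)$ when $\sigma_1=\sigma_2=\sigma_3$.

(iii) Let $\eta\ge1$ and $D<3\Delta(\eta)$. For all sufficiently large $\omega$, the constant input $u=\omega[1,1,1]^\top/\sqrt3$ forces $\mathcal D>D$ for every such observation and filter.

**Proof:** Since $G$ is compact, $\mu_T$ has a weak limit point $\mu$ as $T\to\infty$. Lemma 3 and lower semicontinuity give

$$\sum_i\sigma_iJ_i(\mu)\le\eta\bar\sigma.\tag{6}$$

Truncating the costs and using monotone convergence gives

$$\int\|\rho\|^2d\mu\le\mathcal D,\qquad\int\|Q\rho\|^2d\mu\le\mathcal D_Q,\qquad\int\|\rho\|\,d\mu\le\limsup_t\mathbb E\|\tilde\rho_t\|.\tag{7}$$

(i) By (6), $J_i(\mu)\le\eta$ for some $i$. The tail in Lemma 1(a) is not integrable in $r$, so all three integrals in (7) are infinite. Next fix $\eta'\in(\eta,1)$. For large $T$, Lemma 3 gives $\min_iJ_i(\mu_T)\le\eta'$. Apply Lemma 1(a) to $\mu_T$ and let $\eta'\downarrow\eta$.

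(ii) Assume $\mathcal D_Q<\infty$ and put $a=\bar\sigma^{-1}\int\|Q\rho\|^2d\mu$. Lemma 1(b) and (6) give $s+(s-s^2)a\le\eta$ for all $s$. The claim follows from (5) and (7).

(iii) The spin permutes the three noise axes before the error has time to change. To use this, put $\tau=2\pi/(3\omega)$, so that $\Pi=e^{\tau[u]_\times}$ permutes $e_1,e_2,e_3$ cyclically. For $k=0,1,2$, define a filter on the same observation by

$$\hat R^{(k)}_{t+k\tau}=\hat R_t\Pi^k\quad(t\ge0),$$

with $\hat R^{(k)}=\mathbf I_3$ before time $k\tau$.

For fixed $t$, the process $N_r=R_t^\top R_{t+r}e^{-r[u]_\times}$ solves

$$dN=N[e^{r[u]_\times}Q\circ d\beta_{t+r}]_\times,\qquad N_0=\mathbf I_3.$$

Its Itô coefficients are bounded independently of $\omega$. Thus $\mathbb E\|N_r-\mathbf I_3\|\le c\sqrt r$ for $r\le1$, with $c$ depending only on $Q$. The error of the $k$th filter at time $t+k\tau$ is $\Pi^{-k}\tilde R_tN_{k\tau}\Pi^k$. Hence, for $2\tau\le1$ and in operator norm,

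$$\mathbb E\big\|\tilde R^{(k)}_{t+k\tau}-\Pi^{-k}\tilde R_t\Pi^k\big\|\le c\sqrt{2\tau}\qquad\text{for all }t.\tag{8}$$

Suppose that (iii) fails along a sequence $\omega_j\to\infty$. For each $j$, take a joint weak limit point $(\mu_j^0,\mu_j^1,\mu_j^2)$ of the three averaged error laws. Pass to a subsequence on which $\mu_j^k\to\mu^k$ for each $k$. By lower semicontinuity, every $\mu^k$ satisfies (6), and

$$a:=\tfrac13\int\|\rho\|^2d\mu^0\le D/3.$$

By (8), $\mu^k$ is the image of $\mu^0$ under $x\mapsto\Pi^{-k}x\Pi^k$. This map permutes the coordinates of $\rho$ cyclically, so $\frac13\sum_k\int\rho_i^2d\mu^k=a$ for each $i$. Insert Lemma 1(b) into (6) for each $\mu^k$ and average over $k$. The result is $s+(s-s^2)a\le\eta$ for all $s$. By (5), $D\ge3\Delta(\eta)$, a contradiction. ∎

To attain these bounds, fix $s\ge1$ and a deterministic $\hat R_0$, and consider the sensor and filter

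$$dY=sQ\,\rho(\hat R^\top R)\,dt+d\nu,\tag{9}$$

$$d\hat R=\hat R\,[u_t\,dt+Q\circ dY]_\times .\tag{10}$$

The signal in (9) has the same singular denominator $1+\mathrm{Tr}\,\tilde R$ as the correction factor of [1]. It is formed at the sensor, before the noise enters. The filter sees only $Y$ and $u$.

**Theorem 2.** Let $\eta\ge1$ and $s=\eta+\sqrt{\eta(\eta-1)}$. The system (3), (9), (10) has a unique global solution, and almost surely $\tilde R$ never meets $\mathcal U$. For every input $u$, the following hold.

(i) $\mathcal P=2\mathcal I=\eta\bar\sigma$, $\ \mathcal D=3\Delta(\eta)$, and $\mathcal D_Q=\bar\sigma\Delta(\eta)$.

(ii) If $\|\tilde\rho_0\|$ is bounded, then $\mathbb E\|\tilde\rho_t\|^2$ is bounded in $t$ and converges to $3\Delta(\eta)$.

(iii) If $\tilde R_0$ has law $\lambda_s$, then $\tilde R_T$ has law $\lambda_s$ and is independent of $Y_{[0,T]}$, for every $T$. The exact posterior of $R_T$ is then the Cayley distribution centered at $\hat R_T$.

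**Proof:** The choice of $s$ gives $s^2/(2s-1)=\eta$ and $1/(2s-1)=\Delta(\eta)$.

*Existence.* The error satisfies

$$d\tilde R=(\tilde R[u]_\times-[u]_\times\tilde R)\,dt+\tilde R[Q\circ d\beta]_\times-[Q\circ dY]_\times\tilde R .$$

With (9), this is a closed equation whose coefficients are smooth in the state off $\mathcal U$. It has a unique solution up to each time $\tau_n=\inf\{t:\|\tilde\rho_t\|\ge n\}$. By (1) and Itô's formula,

$$dV(\tilde R)=\tilde\rho^\top Q\,(d\beta-dY)+\tfrac12\big(\bar\sigma+\|Q\tilde\rho\|^2\big)dt.\tag{11}$$

The input cancels because $X_iV=X_i'V$. Let $\mathcal L$ be the generator of the error and put $W=e^{V/4}$. Since $d\langle V\rangle=2\|Q\tilde\rho\|^2dt$,

$$\mathcal LW=\tfrac14W\Big(\tfrac12\bar\sigma-(s-\tfrac34)\|Q\rho\|^2\Big)\le c_2-c_1W^5\tag{12}$$

for some constants $c_1,c_2>0$. Also $\mathbb EW(\tilde R_0)\le K\int W\,dm<\infty$. Stopping at $\tau_n$ shows that $\tau_n\to\infty$ almost surely and that

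$$\sup_{T\ge1}\int(1+\|\rho\|^2)^{5/4}\,d\mu_T<\infty.\tag{13}$$

*Proof of (iii).* Let $\mathbb P_0$ be the law under which $R_0\sim m$, the processes $\beta$ and $Y$ are Brownian motions, and all three are independent. Define $R$ and $\hat R$ by (3) and (10). By Girsanov's theorem, on $\{\tau_n>T\}$ the true law has density $p_s(\tilde R_0)\Lambda_T$ relative to $\mathbb P_0$, where

$$\log\Lambda_T=s\int_0^T\tilde\rho^\top Q\,dY-\frac{s^2}2\int_0^T\|Q\tilde\rho\|^2dt .$$

Identity (11) also holds under $\mathbb P_0$ up to $\tau_n$. On $\{\tau_n>T\}$ it gives

$$\log\frac{p_s(\tilde R_0)\Lambda_T}{p_s(\tilde R_T)}=s\int_0^T\tilde\rho^\top Q\,d\beta+\int_0^T\Big(\frac s2\big(\bar\sigma+\|Q\tilde\rho\|^2\big)-\frac{s^2}2\|Q\tilde\rho\|^2\Big)dt .$$

Choose a smooth $\varphi:G\to\mathbb R^3$ equal to $s\rho$ on $\{\|\rho\|\le n\}$, and put $g(t,x)=\varphi(\hat R_t^\top x)$. By (1), the right side above equals $\log Z_T(g)$ on $\{\tau_n>T\}$.

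Under $\mathbb P_0$, conditioning on $Y$ makes $g$ deterministic. Lemma 2 then gives, for every Borel $F\ge0$,

$$\mathbb E\big[F(\tilde R_T,Y)1_{\tau_n>T}\big]\le\mathbb E_0\big[F(\tilde R_T,Y)\,p_s(\tilde R_T)Z_T(g)\big]=\mathbb E_0\int F(x,Y)\,\lambda_s(dx).$$

Let $n\to\infty$. The law of $(\tilde R_T,Y_{[0,T]})$ is dominated by the product of $\lambda_s$ and Wiener measure. Both have mass one, so they are equal. The argument applies from any starting time, so every transition kernel of the error preserves $\lambda_s$.

*Convergence.* Harris' theorem is used in the form of [15, Thm. 1.3]. Suppose that a kernel $P$ satisfies $PW\le aW+c$ with $a<1$. Suppose also that $P(x,\cdot)$ dominates a fixed measure of mass $\alpha>0$ whenever $W(x)\le L$, where $L>2c/(1-a)$. Then $P$ strictly contracts the distance $\int(1+\varepsilon W)\,d|\mu-\mu'|$ between probability measures. Both $\varepsilon>0$ and the contraction factor depend only on $a,c,L,\alpha$.

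Let $P_k$ be the error kernel from time $k$ to $k+1$. The first condition holds uniformly in $k$ by (12), since $W\ge1$. On each ball in Rodrigues coordinates, the diffusion matrix is smooth, time independent and positive definite, and the drift is bounded uniformly in time. Aronson's interior lower bound [16] then applies to the process killed on leaving the ball: its unit-time density is bounded below on a smaller concentric ball, uniformly in $k$. This gives the second condition.

All $P_k$ thus contract the same distance by the same factor and preserve $\lambda_s$. The total variation distance to $\lambda_s$ is nonincreasing in time, so $\mathrm{law}(\tilde R_t)\to\lambda_s$ in total variation.

*Proof of (i).* By (13), $\|\rho\|^2$ is uniformly integrable under the laws $\mu_T$. Together with (2), this gives $\int\rho_i^2\,d\mu_T\to\Delta(\eta)$. The values of $\mathcal D$ and $\mathcal D_Q$ follow, and $\mathcal P=s^2\bar\sigma\Delta(\eta)=\eta\bar\sigma$. By (4), $2\mathcal I\le\eta\bar\sigma$. Strict inequality would contradict Theorem 1(i) or (ii).

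*Proof of (ii).* A bounded density supported where $\|\rho\|$ is bounded is at most $K'p_s$ for some $K'$. Invariance gives $\mathrm{law}(\tilde R_t)\le K'\lambda_s$ for all $t$. This yields boundedness and uniform integrability, and hence convergence. ∎

Theorems 1 and 2 combine as follows.

**Corollary 1.** For the dynamics (3),

$$\sup_u\ \inf_{2\mathcal I\le\eta\bar\sigma}\mathcal D=\begin{cases}\infty,&0\le\eta<1,\\[2pt]3(\sqrt\eta-\sqrt{\eta-1})^2,&\eta\ge1,\end{cases}$$

where the infimum is over all observations and filters. The value is the same for white-noise sensors with $\mathcal P\le\eta\bar\sigma$. If $\eta<1$ or the noise is isotropic, the infimum has this value for each $u$.

In [1] the bias and the covariance are unknown. This does not move the threshold, provided that an upper bound on the covariance is available.

**Proposition 1.** Let $b$ be an unknown constant. Let the noise in (3) be $Q_t\,d\beta$, where $Q_t$ is unknown, deterministic, continuous and diagonal, with $0\le Q_t\le Q$ and $Q$ known. For $s\ge1$, $\gamma>0$ and deterministic initial estimates, use the sensor (9) with

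$$d\hat R=\hat R[(\Omega_m-\hat b)\,dt+Q\circ dY]_\times,\qquad d\hat b=-\gamma Q^{-1}dY .$$

Then the solution is global, and

$$\mathcal D_Q\le\frac{\bar\sigma+\gamma\,\mathrm{Tr}\,Q^{-2}}{2s-1},\qquad\mathcal P\le s^2\,\frac{\bar\sigma+\gamma\,\mathrm{Tr}\,Q^{-2}}{2s-1}.$$

In particular, every power budget greater than $\bar\sigma$ permits $\mathcal D<\infty$.

**Proof:** Put $\tilde b=b-\hat b$ and $\mathcal V=V(\tilde R)+\|\tilde b\|^2/(2\gamma s)$. The bias adds $-\tilde\rho^\top\tilde b$ to the drift of $V$, and replacing $Q$ by $Q_t$ can only reduce the second-order term in (11). The second part of $\mathcal V$ has drift $\tilde\rho^\top\tilde b+\gamma\,\mathrm{Tr}\,Q^{-2}/(2s)$. Therefore

$$\mathcal L\mathcal V\le\tfrac12\big(\bar\sigma+\gamma\,\mathrm{Tr}\,Q^{-2}\big)-(s-\tfrac12)\|Q\tilde\rho\|^2 .$$

The function $\mathcal V$ is nonnegative, has compact sublevel sets, and has finite initial mean. Stopping on exit from these sets excludes explosion. Integrating over $[0,T]$ and dividing by $T$ gives both bounds. For the last claim, take $s=1$ and $\gamma$ small. ∎

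## V. Sensors Without Instantaneous Feedback

The sensor (9) uses the current estimate. The next result shows that this cannot be avoided. It covers the vector measurements $R^\top\mathrm v_i^{\mathcal I}+b_i^{\mathcal B}+\omega_i^{\mathcal B}$ of [1], even with known biases, when their noise is white, nonsingular and independent of the gyro noise.

**Theorem 3.** Consider (3) and a white-noise sensor in which $h_t$ is a Borel function of $(t,R_{\cdot\wedge t},Y_{\cdot\wedge(t-\delta)^+})$ for some $\delta>0$. No power bound is imposed. Fix $T$ and let $\hat R_t$ be any Borel function of $(t,Y_{[0,T]})$, causal or not. Then

$$\mathbb E\|\tilde\rho_t\|=\infty\qquad\text{for almost every }t\in[0,T].$$

More precisely, let $t_1>0$ and let $S\subset[t_1,T]$ be a Borel set of positive measure. There is $c>0$, independent of the estimator, such that

$$\int_S\mathbb P\{\|\tilde\rho_t\|\ge r\}\,dt\ge\frac cr\qquad\text{for all }r\ge1.\tag{14}$$

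**Proof:** The argument is the classical second-moment method, applied under an equivalent law that makes the data independent of the attitude.

On $[k\delta,(k+1)\delta]$, the signal $h$ is determined by the path $R$ and by $Y_{[0,k\delta]}$. The increments of $\nu$ on that interval are independent of both. By the Cameron–Martin theorem and induction on $k$, the law of $(R,Y)$ on $[0,T]$ is equivalent to the product of the law of $R$ and Wiener measure.

Since $Q$ is invertible, a further equivalent change of law removes $u$. The generator of $R$ becomes $\frac12\sum_i\sigma_iX_i^2$, which is half the Laplacian of a left-invariant metric. Its heat kernel is positive and satisfies [17]

$$k_t(x,y)\le Ct^{-3/2}e^{-\mathrm{dist}(x,y)^2/(Ct)},\qquad0<t\le T.\tag{15}$$

In particular, $R_{t_1}$ has a positive density. The true law $\mathbb P$ of $(R_{[t_1,T]},Y_{[0,T]})$ is therefore equivalent to the law $\mathbb P_0$ under which $R$ is this diffusion with stationary law $m$ and $Y$ is an independent Brownian motion.

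The set $B_r=\{\|\rho\|\ge r\}$ is the tube of angular radius $2\arctan(1/r)$ around $\mathcal U$. For $r\ge1$, its measure is comparable to $1/r$, and its intersection with any ball of radius $\ell$ has measure $O(\ell^2/r)$. Integrating (15) over the tube gives, uniformly in $a\in G$,

$$\mathbb P_0\{R_{t'}\in aB_r\mid R_t\}\le\frac{C'}{r\sqrt{t'-t}},\qquad t<t'.\tag{16}$$

Put $A_r=r\int_S1\{R_t\in\hat R_tB_r\}\,dt$ and condition on $Y$, which fixes the path $\hat R$. Stationarity and (16) give

$$\mathbb E_0A_r\ge c_1,\qquad\mathbb E_0A_r^2\le C''\iint_{0<t<t'<T}\frac{dt\,dt'}{\sqrt{t'-t}}=c_2 .$$

These positive constants depend on neither $r$ nor the estimator. The Paley–Zygmund inequality yields $\mathbb P_0\{A_r\ge c_1/2\}\ge c_1^2/(4c_2)$.

Since $\mathbb P_0\ll\mathbb P$, there is $c_3>0$ such that every event of $\mathbb P_0$-probability at least $c_1^2/(4c_2)$ has $\mathbb P$-probability at least $c_3$. Hence $\mathbb EA_r\ge c_1c_3/2$, which is (14).

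Integrating (14) in $r$ gives $\int_S\mathbb E\|\tilde\rho_t\|\,dt=\infty$. Thus $\{t\in[t_1,T]:\mathbb E\|\tilde\rho_t\|\le M\}$ is a null set for all $t_1>0$ and $M<\infty$. ∎

## VI. Numerical Example

Take $Q=0.2\,\mathbf I_3\ \mathrm{rad}/\sqrt{\mathrm s}$, so that $\bar\sigma=0.12\ \mathrm s^{-1}$. The following values are computed from Corollary 1; no simulation is involved.

| Rate $\mathcal I$ (nats/s) | $\eta$ | Gain $s$ | Least $\mathcal D$ |
|---|---|---|---|
| below $0.06$ | below $1$ | none | $\infty$ |
| $0.06$ | $1$ | $1$ | $3$ |
| $0.08$ | $4/3$ | $2$ | $1$ |
| $1/6$ | $25/9$ | $5$ | $1/3$ |
| $50/33$ | $2500/99$ | $50$ | $1/33$ |

At high rate, $3\Delta(\eta)\sim3/(4\eta)$. This approximation is too small by a factor of four at the threshold and misses the divergence below it.

## VII. Conclusion

For the kinematics (3), the exact measurements assumed in [1] can be relaxed to $\frac12\mathrm{Tr}\,Q^2$ nats per unit time, and no further, if the long-run mean-square Rodrigues error is to stay finite. One explicit sensor and filter minimize $\mathcal D_Q$ at every admissible rate and for every input. They also minimize $\mathcal D$ for isotropic noise and in the worst case over inputs. For anisotropic noise and one fixed input, the least $\mathcal D$ is only shown to lie between $\bar\sigma\Delta(\eta)/\max_i\sigma_i$ and $3\Delta(\eta)$.

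The attaining sensor relies on ideal feedback. With ordinary vector sensors in white noise, a guarantee has to use a weaker criterion than the mean of the Rodrigues error.

## Appendix A: Proof of Lemma 1

(a) First let $\mu=\psi^2m$, with $\psi$ smooth and positive. The test function $\varphi=-2X_i\psi/\psi$ and an integration by parts give $4\|X_i\psi\|_2^2\le J_i(\mu)\le\eta$, with norms in $L^2(m)$.

Consider the circles $\theta\mapsto xe^{\theta[e_i]_\times}$, of period $2\pi$. Averaging a function over these circles preserves its $m$-integral. Let $\psi_*(x)$ be the minimum of $\psi$ on the circle through $x$.

On each circle, $\psi_*$ is constant and $f=\psi-\psi_*$ has a zero. Cut the circle there. Wirtinger's inequality for functions vanishing at both ends of $[0,2\pi]$ gives $\int f^2\le4\int f'^2$. Averaging over $x$,

$$\|\psi-\psi_*\|_2^2\le4\|X_i\psi\|_2^2\le\eta,\qquad\text{so}\qquad\|\psi_*\|_2\ge1-\sqrt\eta .$$

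Along a circle, the scalar part of the unit quaternion is $q_0=A\cos\frac{\theta-\theta_0}2$ for some $A\in[0,1]$ and $\theta_0$. Since $1+\|\rho\|^2=q_0^{-2}$, one has $\|\rho\|\ge|\tan\frac{\theta-\theta_0}2|$. The set $\{\|\rho\|\ge r\}$ thus occupies a fraction at least $\frac2\pi\arctan\frac1r$ of every circle. Consequently,

$$\mu\{\|\rho\|\ge r\}\ge\int_{\{\|\rho\|\ge r\}}\psi_*^2\,dm\ge(1-\sqrt\eta)^2\,\tfrac2\pi\arctan\tfrac1r .$$

For general $\mu$, average its left translates against smooth positive densities that concentrate at $\mathbf I_3$. The resulting measures $\mu_n$ have smooth positive densities and converge weakly to $\mu$. Convexity and left invariance give $J_i(\mu_n)\le\eta$. The bound passes to $\mu$ because $\{\|\rho\|\ge r\}$ is closed.

(b) For $\varepsilon>0$, put $\chi=(1+\varepsilon e^V)^{-1}$. The function

$$\varphi=s\chi\rho_i=\frac{2s\,\Phi_i(x)}{1+\mathrm{Tr}\,x+4\varepsilon}$$

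is smooth on $G$. Off $\mathcal U$, (1) gives

$$X_i\varphi=s\chi\Big(\tfrac12(1+\rho_i^2)-(1-\chi)\rho_i^2\Big).$$

As $\varepsilon\downarrow0$, the function $2X_i\varphi-\varphi^2$ converges to $s+(s-s^2)\rho_i^2$. It is dominated in absolute value by a constant multiple of $1+\rho_i^2$. The moment assumption gives $\mu(\mathcal U)=0$, and dominated convergence proves the claim. ∎

## Appendix B: Proof of Lemma 2

Change the law by the Girsanov density $\exp\big(\int_0^Tg^\top Q\,d\beta-\frac12\int_0^T\|Qg\|^2dt\big)$. Under the new law, $\beta'=\beta-\int Qg\,dt$ is a Brownian motion independent of $R_0\sim m$. It remains to prove that, under this law,

$$\mathbb E'\Big[f(R_T)\exp\int_0^T\sum_i\sigma_iX_ig_i(t,R_t)\,dt\Big]=\int f\,dm.\tag{17}$$

Let $dU=U[u\,dt+Q\circ d\beta']_\times$ with $U_0=\mathbf I_3$. Then $z=RU^\top$ satisfies

$$\dot z=z\,[U_tQ^2g(t,zU_t)]_\times .$$

For a fixed path of $\beta'$, this is an ordinary differential equation on a compact manifold, measurable in $t$ and smooth in $z$. Its vector field is a right translate of $\sum_i\sigma_ig_iX_i$. Translations preserve $m$ and each $X_i$ is divergence free, so its divergence at $z$ is $\sum_i\sigma_i(X_ig_i)(t,zU_t)$.

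By Liouville's formula, $R_0\mapsto R_T=z_TU_T$ is a diffeomorphism of $G$ whose Jacobian is the exponential in (17). Integrating first over $R_0$ proves (17). ∎

## Appendix C: Proof of Lemma 3

Assume $I_T<\infty$. On the path space of $(R_0,\beta,Y)$ over $[0,T]$, let $\mathbb P$ be the true law. Let $\mathbb P_0$ be the product of $m$, Wiener measure and the law of $Y$. Since $Q$ is invertible, $(R_0,\beta)$ and $R$ determine each other. Hence

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=I_T+\mathrm{KL}(\mathrm{law}(R_0)\|m)\le I_T+\log K .$$

In particular, $\mathbb P\ll\mathbb P_0$. The process $\beta$ is a Brownian motion in the canonical filtration under both laws. Stochastic integrals constructed under $\mathbb P_0$ are therefore versions of the same integrals under $\mathbb P$.

Take a smooth $\varphi:G\to\mathbb R^3$ and put $g(t,x)=\varphi(\hat R_t^\top x)$. Left invariance gives $X_ig_i(t,R_t)=(X_i\varphi_i)(\tilde R_t)$. Conditioning on $Y$ under $\mathbb P_0$, Lemma 2 gives $\mathbb E_0Z_T(g)=1$. By Jensen's inequality,

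$$\mathbb E\log Z_T(g)\le\mathrm{KL}(\mathbb P\|\mathbb P_0).$$

The filter is causal and $\varphi$ is bounded, so the stochastic integral in $\log Z_T(g)$ has mean zero under $\mathbb P$. Thus

$$\frac T2\sum_i\sigma_i\int(2X_i\varphi_i-\varphi_i^2)\,d\mu_T\le I_T+\log K .$$

Taking the supremum over each $\varphi_i$ completes the proof. ∎

## References

[1] H. A. Hashim, L. J. Brown, and K. McIsaac, "Nonlinear explicit stochastic attitude filter on SO(3)," in *Proc. 57th IEEE Conf. Decision and Control*, 2018, pp. 1210–1216. arXiv:1812.04441.

[2] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, vol. 53, no. 5, pp. 1203–1218, 2008.

[3] H. A. Hashim, L. J. Brown, and K. McIsaac, "Nonlinear stochastic attitude filters on the special orthogonal group 3: Ito and Stratonovich," arXiv:1810.03130, 2018.

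[4] S. Bonnabel and A. Barrau, "An intrinsic Cramér-Rao bound on SO(3) for (dynamic) attitude filtering," arXiv:1503.04701, 2015.

[5] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[6] M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan, and S. Jin, "How much sensing information is needed to control an unstable linear system?" arXiv:2606.31396, 2026.

[7] E. Mayer-Wolf and M. Zakai, "On a formula relating the Shannon information to the Fisher information for the filtering problem," in *Filtering and Control of Random Processes*. Springer, 1984.

[8] M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta, and M. C. Abbott, "Passive entropy rate bounds the information required for feedback control," arXiv:2607.16639, 2026.

[9] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes II: Applications*, 2nd ed. Springer, 2001.

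[10] M. V. Blagov et al., "Hold-in, pull-in and lock-in ranges for phase-locked loop with tangential characteristic of the phase detector," *Procedia Computer Science*, vol. 150, pp. 558–566, 2019.

[11] M. D. Shuster, "A survey of attitude representations," *J. Astronaut. Sci.*, vol. 41, pp. 439–517, 1993.

[12] C. A. León, J.-C. Massé, and L.-P. Rivest, "A statistical model for random rotations," *J. Multivariate Anal.*, vol. 97, 2006.

[13] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[14] T. T. Kadota, M. Zakai, and J. Ziv, "Mutual information of the white Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[15] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.

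[16] D. G. Aronson, "Non-negative solutions of linear parabolic equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 22, 1968.

[17] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Math.*, vol. 156, 1986.
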